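# The Metric K-Median Relaxation Uses Only Assignments That Are Optimal for a Perturbed Cost Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the strong linear programming relaxation of the metric $k$-median problem, with unit demands and every point eligible as a median. We prove that there is an absolute constant $\gamma_0$ with the following property. If an optimal solution of the relaxation assigns a positive fraction of $p$ to $q$, then the entries of the distance matrix can be multiplied by factors in $[1,\gamma_0]$ so that an optimal integer solution assigns $p$ to $q$. The perturbed matrix need not be symmetric or metric. We deduce that a cluster which survives all such perturbations is integral at every optimal extreme point, whatever the rest of the instance looks like. Our constant is very large, $\gamma_0=10^{18}$. When every cluster survives, factors up to $5.71$ suffice to close the gap, and no bound below $4$ does.

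## I. Introduction

The strong relaxation of the $k$-median problem often has an integer optimum, although its polytope has many fractional extreme points. This paper explains where an optimal extreme point can be fractional: only where the data leave the solution undetermined up to a constant factor.

Let $I=\{1,\dots,n\}$, let $1\le k\le n$, and let $c$ be a metric on $I$, with $c_{ij}>0$ for $i\ne j$. Write $c(i,S)=\min_{j\in S}c_{ij}$.

**Combinatorial Formulation:**
$$Z_{IP}=\min\Big\{\sum_{i\in I}c(i,S):\ S\subseteq I,\ |S|=k\Big\}.$$

**Strong Relaxation:**
$$Z_{LP}=\min\sum_{i,j}c_{ij}x_{ij}\tag{1}$$
subject to
$$\sum_j x_{ij}=1,\qquad 0\le x_{ij}\le y_j\le 1\qquad (i,j\in I),\tag{2}$$
$$\sum_j y_j=k.\tag{3}$$

Ahn [1] showed that the polytope (2)–(3) is integral for $k=1$ and studied how small the fractional part of an extreme point can be. Probabilistic explanations of tightness are given by Ahn, Cooper, Cornuéjols and Frieze [2], Nellore and Ward [17], Awasthi et al. [6], and Del Pia and Ma [13]. Archer, Rajagopalan and Shmoys [5] proved that $Z_{IP}\le 3Z_{LP}$ for every metric instance.

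We use the perturbations of Bilu and Linial [9] and of Awasthi, Blum and Sheffet [7]. A **$\gamma$-perturbation** is any matrix $c'$ with $c_{ij}\le c'_{ij}\le\gamma c_{ij}$, where $c'_{ij}$ is the cost of serving $i$ from $j$. A **cluster** of an integer solution is the set of points assigned to one median. Following Balcan and White [8], we call a set **$\gamma$-resilient** if it is a cluster of every optimal solution of every $\gamma$-perturbation.

Combinatorial algorithms exploit this property [4], [7], [8], [12], and local search finds a solution that is optimal for some constant-factor perturbation [15]. Relaxations are integral on sufficiently stable cut problems [16] and on stable blocks of inference problems [14]. For the $k$-median relaxation, Angelidakis [3] gave fractional examples for small $\gamma$, and Chekuri and Gupta [10] asked whether any constant forces integrality. Their question admits only metric perturbations. Our results concern the original definition above, and we make no claim about the metric version.

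We prove the following, with $\gamma_0=10^{18}$.

- On every metric instance, each assignment in the support of an optimal solution of (1)–(3) occurs in an optimal integer solution of some $\gamma_0$-perturbation (Theorem 5).
- Every $\gamma_0$-resilient cluster is integral at every optimal extreme point (Theorem 6). The gap is at most two thirds of the cost of the remaining clusters (Corollary 7).
- If all clusters are $\gamma$-resilient with $\gamma\ge(5+\sqrt{41})/2\approx5.702$, then $Z_{LP}=Z_{IP}$ (Theorem 8). This fails for every $\gamma<4$ (Proposition 9).

No assumption is made on the number or sizes of the clusters. We do not determine the best constants.

## II. Polyhedral Analysis

The case $k=n$ is trivial, so let $k<n$. Fix an optimal solution $(x,y)$ of (1)–(3). We write $u^+=\max(u,0)$, and $v(A)=\sum_{i\in A}v_i$ for a vector $v$.

**Lemma 1:** There are $\lambda>0$ and $\alpha\ge0$ such that, for all $i,j$,
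$$\sum_i(\alpha_i-c_{ij})^+\le\lambda,\quad\text{with equality if }y_j>0,\tag{4}$$
$$x_{ij}>0\Rightarrow c_{ij}\le\alpha_i,\qquad c_{ij}<\alpha_i\Rightarrow x_{ij}=y_j,\tag{5}$$
$$|\alpha_i-\alpha_j|\le c_{ij}.\tag{6}$$

**Proof:** Dropping the bounds $y_j\le1$ does not change $Z_{LP}$, since any excess can be moved to other points. The dual then maximizes $\alpha(I)-k\lambda$ subject to the inequalities in (4). Complementary slackness gives (4) and (5), and hence $\alpha\ge0$. Since $k<n$ we have $Z_{LP}>0$, so some $\alpha_j>0$, and $\lambda\ge\alpha_j>0$.

Choose an optimal dual solution minimizing $\sum\alpha_i^2$. Suppose $2\delta=\alpha_i-\alpha_h-c_{ih}>0$. Then $(\alpha_i-c_{ij})-(\alpha_h-c_{hj})\ge2\delta$ for every $j$. By convexity of $u^+$, moving $\delta$ from $\alpha_i$ to $\alpha_h$ preserves feasibility. It also preserves the objective and lowers the sum of squares, a contradiction. ∎

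Lemmas 2–4 use only (2) and (4)–(6), so they also apply when $y(I)$ is not an integer. The first is the usual filtering argument [11].

**Lemma 2:**

(a) There is a set $T$ with $|T|\le y(I)$ and $c(i,T)\le2\alpha_i$ for all $i$.

(b) If $y(I)=k$ and $y_q>0$, there is a set $T\ni q$ with $|T|\le k$ and $c(i,T)\le3\alpha_i$ for all $i$.

**Proof:** Let $F_i=\{j:x_{ij}>0\}$, so that $y(F_i)\ge1$. Scan the points by increasing $\alpha$, and select $h$ if $F_h$ misses the sets of all points selected earlier. Every $i$ has a selected $h$ with $\alpha_h\le\alpha_i$ and $F_h\cap F_i\neq\emptyset$. This gives (a).

If $q\in F_h$ for a selected $h$, replace $h$ by $q$. Otherwise fewer than $k$ points were selected, and we add $q$. ∎

Call $\alpha(A)$ the *weight* of $A$. Put
$$B(j,r)=\{i:c_{ij}\le r\alpha_j\},\qquad N(j)=B(j,1/200).$$
From (4) and (6),
$$\sum_i(\alpha_j-2c_{ij})^+\le\lambda,\qquad\text{so}\qquad (1-2r)\,\alpha_j\,|B(j,r)|\le\lambda.\tag{7}$$
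In particular $\alpha(N(j))\le2\lambda$. From (6) we also get
$$i\notin N(j)\ \Rightarrow\ c_{ij}>\alpha_i/201.\tag{8}$$
A point is *remote from* $S$ if it lies in no $N(t)$ with $t\in S$.

We now form disjoint *groups* of two kinds. Each group has one member as its *leader*.

**Cores.** Call $j$ *heavy* if $\alpha(N(j))\ge\lambda/40$. Let $H$ be a maximal set of heavy points whose balls $B(h,1/50)$ are pairwise disjoint. For $h\in H$, the set $N(h)$ is a *core* with leader $h$.

Put $U_h=B(h,1/20)$, and call a point *light* if it lies in no $U_h$. If $c_{jh}\le2\alpha_h/49$, then $N(j)\subseteq U_h$ by (6). By maximality and (6), every heavy $j$ satisfies this inequality for some $h\in H$. Therefore
$$\text{the light points of any }N(j)\text{ have total weight less than }\lambda/40.\tag{9}$$
In particular, each light point has weight less than $\lambda/40$.

**Clouds.** Fix a *reserved* set $W$ of light points with $\alpha(W)\le\lambda/10$. Suppose that, for some $j$, the light points $i\notin W$ that are not yet in a cloud and satisfy $c_{ij}<\alpha_i$ have weight at least $\lambda/4$. Make a minimal subset of them with weight at least $\lambda/4$ into a *cloud*. Its leader is a member with smallest $\alpha$. Repeat as long as possible.

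Each cloud has weight between $\lambda/4$ and $11\lambda/40$. In a group of either kind with leader $s$, every member satisfies
$$c_{is}\le2\alpha_i.\tag{10}$$

A set $S$ *neglects* the core $N(h)$ if $S\cap B(h,1/50)=\emptyset$. It *neglects* a cloud if the leader is not in $S$ and the members remote from $S$ have weight at least $\lambda/40$. In both cases the leader is outside $S$, and the group contains a set $E$ with
$$\alpha(E)\ge\lambda/40,\qquad c(i,S)>\alpha_i/201\quad(i\in E).\tag{11}$$
For a core we take $E$ to be the whole core.

Two distinct points $t,t'$ are *linked* if there are $i\in N(t)$, $i'\in N(t')$ and $j$ with $x_{ij}>0$ and $x_{i'j}>0$.

**Lemma 3:** If $S$ neglects no group, then $|S|\ge y(I)$. If equality holds, no two points of $S$ are linked.

**Proof:** For $h\in H$ choose $t_h\in S\cap B(h,1/50)$. These points are distinct, and $N(t_h)\subseteq U_h$. Let $r=|S|-|H|$ be the number of other points of $S$.

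At most $r$ clouds have their leader in $S$. In every other cloud, weight more than $9\lambda/40$ is covered by the sets $N(t)$ of these $r$ points. By (9) there are at most $r/9$ such clouds. The clouds therefore have total weight at most $(10r/9)(11\lambda/40)=11r\lambda/36$.

Put
$$D_h=\{j:c_{hj}<0.9\,\alpha_h\},\qquad Y_h=y(D_h),\qquad O=I\setminus\bigcup_{h\in H}D_h.$$
Let $i\in U_h$. For $j\in D_h$ we have $c_{ij}<0.95\alpha_h\le\alpha_i$, so $x_{ij}=y_j$. Hence $Y_h\le1$ and $\sum_{j\in O}x_{ij}\le1-Y_h$. For $j\in O$ we have $\alpha_i-c_{ij}\le1.05\alpha_h-0.85\alpha_h=0.2\alpha_h$.

By (4) and (5),
$$\lambda\,y(O)=\sum_i\sum_{j\in O}x_{ij}(\alpha_i-c_{ij})^+ .$$
We bound the right side in three parts.

- The points of $U_h$ contribute at most $\frac29\lambda(1-Y_h)$, since $0.9\alpha_h|U_h|\le\lambda$ by (7).
- The points in clouds contribute at most their weight, which is at most $11r\lambda/36$.
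- For each $j$, the remaining light points with $c_{ij}<\alpha_i$ have weight at most $\lambda/4+\lambda/10$. Together they contribute at most $\frac7{20}\lambda\,y(O)$.

It follows that $y(O)\le\frac12\big(r+\sum_h(1-Y_h)\big)$, and so
$$y(I)\le\sum_hY_h+y(O)\le|S|-\tfrac12\Big(r+\sum_h(1-Y_h)\Big).$$

If $y(I)=|S|$, then $r=0$, every $Y_h=1$, and no $j$ with $y_j>0$ lies in two of the sets $D_h$. The points of $N(t_h)\subseteq U_h$ are then assigned entirely within $D_h$. Hence no two of the $t_h$ are linked. ∎

The next lemma bounds the cost of closing a median.

**Lemma 4:** Let $c_{tj}\le3\alpha_t$. Then $\sum_i(c_{ij}-7c_{it})^+\le3\lambda$. If $t$ leads a group $A$, then $\sum_{i\in A}c_{ij}\le4\lambda$.

**Proof:** We have $c_{ij}-7c_{it}\le3(\alpha_t-2c_{it})$, so (7) gives the first claim. In a cloud, $\alpha_t\le\alpha_i$ and (10) give $c_{ij}\le5\alpha_i$, and the weight is at most $11\lambda/40$. In a core, $c_{ij}\le3.005\alpha_t$ and $0.99\alpha_t|A|\le\lambda$. ∎

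We can now prove the main result.

**Theorem 5:** Let $(x,y)$ be an optimal solution of (1)–(3) for a metric $c$, and let $x_{pq}>0$. Then some $\gamma_0$-perturbation, with $\gamma_0=10^{18}$, has an optimal integer solution in which $q$ is a median and $p$ is assigned to $q$.

**Proof:** Let $K=10^6$ and $Q=\{i:x_{iq}>0\}$.

If the light points of $Q$ have weight less than $\lambda/20$, let $R$ consist of all of them. Otherwise let $R$ be a minimal set of them with weight at least $\lambda/20$. In either case $\alpha(R)<3\lambda/40$. Reserve $R$ and the light points of $N(p)$. By (9) the reserved weight is less than $\lambda/10$.

Form the groups, take $T$ from Lemma 2(b), and put
$$V=\{i\in Q: i\text{ is in no cloud}\},\qquad X=\{j:c_{pj}<c_{pq}/K\}.$$
Since $c_{pq}\le\alpha_p$, we have $X\subseteq N(p)$. Also $q\notin X$.

Define $c'_{ij}=m_{ij}c_{ij}$ by the first applicable line of the following table.

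| $m_{ij}$ | Condition |
|---|---|
| $1$ | $j=q$ and $i\in N(p)$; or $i$ is in a cloud led by $j$ |
| $K$ | $j=q$; or $i$ is in a core led by $j\notin X$ |
| $K^2$ | $j\in T$ and $i\notin V$ |
| $K^3$ | all other pairs |

Consider a column $t\ne q$. Outside the group that $t$ may lead, its multipliers are at least $K^2$, and they equal $K^3$ if $t\notin T$. Lemma 4 gives two bounds on the sum of the cost increases when points served by $t$ are reassigned.

(A) If $c_{tq}\le3\alpha_t$, sending them to $q$ costs at most $7K\lambda$.

(B) If $t\notin T$, sending those outside $V$ to the point of $T$ nearest to $t$ costs at most $7K^2\lambda$.

Let $S$ be an optimal set of medians for $c'$, with an optimal assignment. An exchange that leaves fewer than $k$ medians can be completed arbitrarily.

*Step 1: some optimal set contains $q$.* Suppose $q\notin S$, and let $L=\{t\in S:N(t)\cap Q\ne\emptyset\}$. For $t\in L$, (5) and (6) give $c_{tq}\le1.01\alpha_t$. There are three cases.

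**Case 1:** $|L|\ge2$.

Two points $t,t'\in L$ are linked, so by Lemma 3 the set $S$ neglects a group. Let $s$ be its leader and let $E$ be as in (11). Replace $t,t'$ by $q,s$.

Each $i\in E$ paid more than $K^2\alpha_i/201$, and it can now be served for at most $2K\alpha_i$. This follows from (10), unless the group is a core with $s\in X$. In that case (6) gives $c_{iq}\le\alpha_s/200+\alpha_p/K+\alpha_p\le2\alpha_i$, and we send $i$ to $q$. By (A) the cost falls by at least
$$(K^2/201-2K)\lambda/40-14K\lambda>0,$$
a contradiction.

**Case 2:** $|L|\le1$, and the points of $V$ remote from $S$ have weight at least $\lambda/40$.

Map each median to a nearest point of $T$. If two medians have the same image, replace them by that image and $q$. Otherwise the map is onto, since $|T|\le k$, and we replace by $q$ the median mapped to $q$. Reassign points outside $V$ as in (B), and send all of $V$ to $q$.

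Each $i\in V$ now pays at most $K\alpha_i$. A remote point of $V$ paid more than $K^3\alpha_i/201$. The other points of $V$ lie in a single $N(t)$ and have weight at most $2\lambda$. The cost falls by at least
$$(K^3/201-K)\lambda/40-14K^2\lambda-2K\lambda>0,$$
again a contradiction.

**Case 3:** $|L|\le1$, and the points of $V$ remote from $S$ have weight less than $\lambda/40$.

Since $R\subseteq V$, (9) gives $\alpha(R)<\lambda/20$. Hence $R$ contains all light points of $Q$, and $V=Q$.

Equality holds in (4) at $q$, and only points of $Q$ contribute to the sum. So $L$ consists of one point $t$, and
$$\sum_{i\in N(t)}(\alpha_i-c_{iq})^+>39\lambda/40.$$
Thus $t$ is heavy and leads no cloud. Each term of this sum is at most $(1.01\alpha_t-c_{tq})^+$, and $0.99\alpha_t|N(t)|\le\lambda$. Therefore $c_{tq}<\alpha_t/10$.

Replace $t$ by $q$. We claim that the cost of each point $i$ rises by at most
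$$\varphi_i=K\big[\min(\alpha_i,c_{iq})-\min(\alpha_i,c_{it})\big].$$

- Suppose $c_{iq}<\alpha_i$. Then $i\in Q$, and it now pays at most $Kc_{iq}$. If it was served by $t$, it paid at least $Kc_{it}$. If it was served by $t'\ne t$, then $i\notin N(t')$ and $i$ is in no cloud, so it paid at least $K^2\alpha_i/201\ge K\alpha_i$.
- Suppose $c_{iq}\ge\alpha_i$. Then $\varphi_i\ge0$, and we may assume that $i$ was served by $t$. From $c_{it}+c_{tq}\ge\alpha_i\ge\alpha_t-c_{it}$ we get $c_{it}>0.45\alpha_t>c_{tq}$. So $i\notin N(t)$. It paid at least $K^2c_{it}$ and now pays at most $2Kc_{it}$.

By (4),
$$\sum_i\varphi_i=K\Big[\sum_i(\alpha_i-c_{it})^+-\sum_i(\alpha_i-c_{iq})^+\Big]\le0.$$
The new set is therefore optimal, and it contains $q$.

*Step 2: an optimal set $S\ni q$ misses $X$.* Suppose $t\in S\cap X$. Then $c_{pt}<\alpha_p/K$, so $p\in N(t)$. Also $x_{qq}>0$ by (5), whether $\alpha_q$ is positive or zero. Hence $t$ and $q$ are linked, and $S$ neglects a group with leader $s$. Replace $t$ by $s$, and send the points served by $t$ to $q$.

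Clouds avoid $N(p)$, so every multiplier in column $t$ is at least $K^2$. A point $i\notin N(p)$ has $c_{it}>\alpha_p/201$, and so $c_{iq}\le c_{it}+2\alpha_p\le403c_{it}$. Its cost does not rise. The points of $N(p)$ can be served by $q$ at total cost at most $1.005\alpha_p|N(p)|\le2\lambda$.

The neglected group is disjoint from $N(p)$. For a cloud this holds by construction. If a core $N(s)$ met $N(p)$, then (6) would give $c_{sp}\le2\alpha_s/199$ and $t\in B(s,1/50)$, so the core would not be neglected. Hence, before the exchange, the members of the group had multipliers at least $K$.

Send $E$ to $s$. In a cloud, each $i\in E$ saves at least $(K/201-2)\alpha_i$. In a core, $c(i,S)>3\alpha_s/200$ and $c'_{is}\le K\alpha_s/200$, so the saving is larger still. The cost falls by at least $(K/201-2)\lambda/40-2\lambda>0$, a contradiction.

Finally, $c'_{pq}=c_{pq}$, while $c'_{pj}\ge Kc_{pj}\ge c_{pq}$ for every other $j\in S$. So $p$ may be assigned to $q$. ∎

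For $k=1$ the set $I$ is resilient for every $\gamma$. The next theorem thus extends Ahn's theorem that the 1-median relaxation has an integer optimum.

**Theorem 6:** Let $C$ be a $\gamma_0$-resilient cluster of a metric instance. In every optimal solution of (1)–(3), $y(C)=1$ and no assignment joins $C$ to $I\setminus C$. At every optimal extreme point, all of $C$ is assigned integrally to one optimal 1-median of $C$.

**Proof:** In an optimal solution of any perturbation, each median belongs to its own cluster. By Theorem 5, therefore, $x_{ij}>0$ implies that $i$ and $j$ are both in $C$ or both outside it. Consequently (2) and (4)–(6) remain true on each of $C$ and $I\setminus C$, and $y(C)\ge1$.

Suppose $y(C)>1$. Form groups within $C$, with nothing reserved. Apply Lemma 2(a) within $I\setminus C$ to obtain $T$ with $|T|<k-1$. Leave unchanged the cost from each member of a group to its leader, and the costs from $I\setminus C$ to $T$. Multiply all other costs by $\gamma_0$.

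An optimal solution of this perturbation serves $C$ from one median $t_0$ and has $k-1$ medians outside $C$. Map each outside median to a nearest point of $T$. Two of them have the same image, and replacing them by that image costs at most $6\lambda$ by Lemma 4.

By Lemma 3, the set $\{t_0\}$ neglects a group of $C$. Opening its leader saves at least $(\gamma_0/201-2)\lambda/40>6\lambda$, by (10) and (11). This contradiction shows that $y(C)=1$.

It follows that $x_{ij}=y_j$ for $i,j\in C$. So $(x,y)$ is a convex combination, with coefficients $y_j$, of the feasible solutions that serve $C$ from $j$ alone and agree with $(x,y)$ elsewhere. Those with positive coefficient are optimal, and at an extreme point there is only one. ∎

**Corollary 7:** Suppose an optimal integer solution of a metric instance has $r$ clusters that are $\gamma_0$-resilient. Let $Z'$ be the cost of its other clusters. At every optimal extreme point, the fractional $y_j$ sum to at most $k-r$. Moreover,
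$$Z_{IP}-Z_{LP}\le\tfrac23Z'.$$

**Proof:** By Theorem 6 the resilient clusters are integral and cost the same in both problems. The other points, if there are any, form a $(k-r)$-median instance with integer optimum $Z'$. The restriction of $(x,y)$ is feasible for its relaxation, so it costs at least $Z'/3$ by [5]. ∎

When all clusters are resilient, a direct construction gives a small constant. It starts from dual variables raised equally within each cluster, as in Nellore and Ward [17].

**Theorem 8:** Let $\gamma\ge(5+\sqrt{41})/2$. If all clusters of an optimal solution of a metric instance are $\gamma$-resilient, then $Z_{LP}=Z_{IP}$.

**Proof:** By [1] we may assume $k\ge2$. Let cluster $C_l$ have median $t_l$, size $n_l$ and cost $\kappa_l$. For $i\in C_l$ put $a_i=c_{it_l}$, and let $R_l=c(t_l,I\setminus C_l)$.

If the costs within $C_l$ are multiplied by $\gamma$, the given solution stays optimal. Hence $c_{it_h}\ge\gamma a_i$ for $i\in C_l$ and $h\ne l$, as observed in [7]. Let $C_{h(l)}$ contain a point attaining $R_l$. Since $\gamma(\gamma-1)\ge4(\gamma+1)$,
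$$c_{t_lt_{h(l)}}\le(1+1/\gamma)R_l\le(\gamma-1)R_l/4.\tag{12}$$
For $i\in C_l$ we have $\gamma a_i\le a_i+c_{t_lt_{h(l)}}$, and so $a_i\le R_l/4$.

Let $\rho_l$ be the least $\rho\ge0$ such that
$$\sum_{i\in C_l}(a_i-c_{is})^+\le\sum_{i\in C_l}\min\{\rho,(c_{is}-a_i)^+\}\qquad\text{for all }s\in C_l.\tag{13}$$
Since $c_{is}-a_i\le a_s\le R_l/4$ and $t_l$ is a 1-median of $C_l$, we have $\rho_l\le R_l/4$. Put $\Lambda=\max_l n_l\rho_l$, and number the clusters so that $\Lambda=n_1\rho_1$. We claim that
$$\Lambda\le n_lR_l-2\kappa_l\qquad\text{for all }l.\tag{14}$$

This is clear if $l=1$ or $\Lambda=0$. Otherwise take $0<\rho<\rho_1$ and a point $s\in C_1$ violating (13). For $i\in C_1$ put $b_i=c_{is}$ and $e_i=a_i-b_i$. Let $G=\sum_{i\in C_1}e_i^+$ and $P=\{i\in C_1:e_i<-\rho\}$. Since $e(C_1)\le0$, the violation implies that $P\neq\emptyset$ and $G>\rho|P|$. It also follows that $a_i+b_i\ge a_s>\rho$ for all $i\in C_1$.

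We split $C_1$ into $A$ and $A'$ so that
$$g=\sum_{i\in A}(\gamma a_i-b_i)\quad\text{and}\quad g'=\sum_{i\in A'}(\gamma b_i-a_i)\quad\text{are both at least }(\gamma-1)\rho n_1/4.\tag{15}$$

**Case 1:** $|P|>n_1/2$. Take $A=\{i:e_i>0\}$. Then $g,g'\ge\gamma G>\gamma\rho n_1/2$.

**Case 2:** $|P|\le n_1/2$. Let $A$ consist of the $\lceil n_1/2\rceil$ points with largest $e_i$. Then $P\subseteq A'$, and the violation of (13) gives $e(A)\ge0$.

If $A'$ has no positive $e_i$, then $-e(A')\ge\rho$. Otherwise $-e(A')\ge e(A)\ge G/2\ge\rho/2$. Now (15) follows from
$$2g\ge(\gamma-1)\rho|A|+(\gamma+1)e(A),\qquad 2g'\ge(\gamma-1)\rho|A'|-(\gamma+1)e(A').$$

Multiply the rows of $C_1\cup C_l$ by $\gamma$, except for the entries from $A$ to $s$, from $A'$ to $t_1$, and from $C_l$ to $t_{h(l)}$. Compare a single median for $C_1$ with the split between $s$ and $t_1$. The excess cost is $g'$ for the median $s$, and at least $g$ for any other median in $C_1$.

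A median in $C_l$ serves $C_l$ at cost at least $\gamma\kappa_l$. By (12), $t_{h(l)}$ serves it at cost at most $\kappa_l+(\gamma-1)n_lR_l/4$. By resilience, replacing $t_l$ by $s$ cannot beat the best solution with clusters $C_1,\dots,C_k$. Hence $\rho n_1\le n_lR_l-4\kappa_l$. Letting $\rho\uparrow\rho_1$ proves (14).

By (14) we can choose $\beta_i\in[a_i+\rho_l,\ R_l-a_i]$ for $i\in C_l$, with $\sum_{i\in C_l}(\beta_i-a_i)=\Lambda$. Let $s\in C_l$. Points outside $C_l$ have $\beta_i\le c_{is}$. For points in $C_l$,
$$(\beta_i-c_{is})^+=(\beta_i-a_i)+(a_i-c_{is})^+-\min\{\beta_i-a_i,(c_{is}-a_i)^+\}.$$
Summing and using (13) shows that $(\beta,\Lambda)$ is dual feasible. Its value is $\sum_i a_i=Z_{IP}$. ∎

**Proposition 9:** For every $1\le\gamma<4$ there is a metric instance with $k=2$ in which both clusters are $\gamma$-resilient and $Z_{LP}<Z_{IP}$.

**Proof:** We may assume $\gamma\ge3$. Take $m$ hubs and $m$ blocks of $m$ points each, with $m$ large. Join each point of block $a$ to every hub except hub $a$, and let $A$ be this graph with its shortest path metric. Add a point $z$ at distance $D=2m(m-1)$ from all of $A$.

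Under any $\gamma$-perturbation, consider a solution with both medians in $A$. Choose a hub $w$ as follows.

- If both medians are hubs, take one that serves at least half of the block points.
- If exactly one median is a hub, take it.
- Otherwise take any hub.

Serving all of $A$ from $w$ raises its cost by at most
$$\max\{(\gamma-1)/2,\ \gamma-2\}\,m^2+3\gamma(2m+2).$$
The last term covers the hubs, the block of $w$ and the two old medians. This bound is less than $D$ for large $m$, and opening $z$ saves at least $D$. So $z$ is a median of every optimal solution, and the clusters are $A$ and $\{z\}$.

Without perturbation, the best median of $A$ is a hub, and $Z_{IP}=m^2+2m+2(m-1)$. Setting $y=1/(m-1)$ at each hub and $y_z=(m-2)/(m-1)$ gives
$$Z_{LP}\le m^2+2m+\frac{2m(m-2)}{m-1}<Z_{IP}.\qquad∎$$
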